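# Drift-Tolerant CUSUM for Sequential Change Detection: Three Phases of the Minimax Delay for Gaussian Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming signals rarely stay still between change points. We consider independent Gaussian observations of fixed dimension whose unknown mean and covariance may drift by at most a known Fisher–Rao distance $\varepsilon$ per sample. We ask how quickly an abrupt jump can be detected when the average run length must be at least $\gamma$ under every such drift. We determine the minimax expected delay, for jumps occurring after an initial period, in the limit $\varepsilon\to0$, $\varepsilon\log\gamma\to r\in(0,\infty)$. Every jump has two critical values $r_1<r_2$. Below $r_1$ the delay is asymptotic to a multiple of $\log\gamma$, and we find the constant. Between $r_1$ and $r_2$ it is a power of $\gamma$, and we find the exponent. From $r_2$ on it is $\gamma^{1+o(1)}$, as for a detector that ignores the data. One recursive procedure, Drift-Tolerant CUSUM (DT-CUSUM), attains these limits for every jump with a single threshold. The critical values and the exponent are the same for a jump and its reverse. For small jumps of size $\kappa$, the critical values are asymptotic to $\kappa^3/192$ and $\kappa^3/48$.

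## 1 Introduction

A sequential detector reads observations $x_1,x_2,\ldots$ and must raise an alarm soon after their distribution changes. It is judged by its average run length (ARL) without a change and its expected detection delay (EDD) after one. For a change between two fixed distributions $\theta_0$ and $\theta_1$, the best EDD at ARL $\gamma$ is asymptotically $\log\gamma/D(\theta_1,\theta_0)$, where $D$ is the Kullback–Leibler divergence. CUSUM attains it [10, 13].

Ahad, Davenport and Xie [1] asked for a detector that finds repeated changes in both mean and variance with one threshold. They argued that it should treat a change and its reverse alike, and proposed the symmetric statistic DAS-CUSUM. Their wheelchair data show a further difficulty. The sensors drift, and the mean and variance keep moving while the chair is occupied. A detector must ignore this motion and still react when the user gets in or out. The analysis in [1] assumes that the distribution is constant between changes.

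Drift alters the problem at its root. A drifting signal can eventually travel from $\theta_0$ to $\theta_1$, so a jump may supply only a finite amount of evidence, however long one waits. A detector that misses the jump may get no second chance.

In this work, we find the asymptotically optimal relation between EDD and ARL for Gaussian data under slow drift of known maximal speed. It has a logarithmic phase, a polynomial phase and a phase of order $\gamma^{1+o(1)}$. We give one procedure that is optimal in all three, without knowing the distribution before or after the jump. The symmetry sought in [1] turns out to be a property of the optimum: the phase boundaries and the delay exponent do not depend on the direction of the jump.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the procedure. Section 5 states the results and sketches the argument, and Section 6 evaluates them in examples. Full proofs are in the Appendix.

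## 2 Related work

The optimality theory for known distributions is due to Lorden [10], Pollak [14] and Moustakides [12], with general information bounds by Lai [7]. Unknown post-change parameters can be estimated from a window [21]. Unknown pre-change distributions are treated in [8, 11] and, recently and nonparametrically, in [16, 19]. Multiple changes are studied in [5, 22]. The optimal delays in these papers concern a pre-change law that is known or constant in time. Yu et al. [22] point out that a change may never be detected when the pre-change sample is finite. Drift produces this effect even with an arbitrarily long past.

Time-varying laws are allowed by e-detectors [20] and by procedures for non-stationary post-change data [9]. Their delay bounds rely on evidence that keeps accumulating after the change. In our setting, the post-change data taken alone are a legitimate no-change stream.

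The closest formulation we know is that of Cao et al. [3]. They allow nuisance signals in a convex set and detect changes of near-optimal magnitude over a finite horizon. Romano et al. [18] separate jumps from random-walk fluctuations offline. Neither paper determines the minimax EDD at a given ARL, and we know of no earlier result that does so for drift of the kind considered here.

Several of our tools are classical. Thresholding the divergence of an estimate from the null class is Hoeffding's idea [6], and our miss exponent is a version of his for paths. CUSUM recursions indexed by a parameter appear in [17]. As in [1], we use window estimates and subtract a constant chosen through an exponential moment. The lower bounds use Lai's change of measure [7] and a sum of delays over change times as in [15]. The cubic formula for small jumps comes from a Lipschitz extremal problem of the kind used in optimal recovery [4].

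## 3 Problem statement

Let $\Theta$ be the family of nondegenerate Gaussian laws $\theta=(\mu,\Sigma)$ on $\mathbb R^k$, with densities $f_\theta$. Write $D(\theta,\eta)=\mathbb E_\theta\log(f_\theta/f_\eta)$. Let $\rho$ be the Fisher–Rao distance, given by
$$ds^2=d\mu^\top\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big).$$
For nearby laws, $\rho^2$ is asymptotic to the symmetric KL divergence used in [1]. Affine maps of the data act transitively on $\Theta$ and preserve $D$ and $\rho$. Hence $\Theta$ is complete, its closed balls are compact, and shortest paths exist.

A **drift** is a path $\eta$ in $\Theta$ with $\rho(\eta(u),\eta(u'))\le|u-u'|$. Without a change, the $x_t$ are independent with laws $\eta(\varepsilon t)$ for some unknown deterministic drift. For a stopping time $T$, possibly randomized, set
$$\mathrm{ARL}(T)=\inf_\eta\mathbb E_\eta T .$$

A **change** consists of a number $m\ge0$, a drift $\phi_0$ on $[-m,0]$ and a drift $\phi_1$ on $[0,m]$. We write $\theta_0=\phi_0(0)$ and $\theta_1=\phi_1(0)$, and assume that the jump size $\kappa=\rho(\theta_0,\theta_1)$ is positive. Let $\mathcal A$ be the set of paths that follow a drift extending $\phi_0$ on $(-\infty,0)$ and a drift extending $\phi_1$ on $[0,\infty)$.

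The main case is the **plain jump** $m=0$, where only $\theta_0$ and $\theta_1$ are specified. Allowing $m>0$ lets us also ask for optimality at each particular shape of the drift near the jump.

If the change occurs at time $\nu$, the $x_t$ are independent with laws $\theta(\varepsilon(t-\nu))$ for some $\theta\in\mathcal A$. We use Pollak's criterion [14]:
$$\mathrm{EDD}(T)=\sup_{\theta\in\mathcal A}\ \sup_{\nu\ge\nu_0}\ \mathbb E_{\theta,\nu}[\,T-\nu+1\mid T\ge\nu\,].$$
Conditioning events of probability zero are omitted. The initial period of $\nu_0$ samples lets the detector see the unknown pre-change law. Let $\mathrm{EDD}^*$ be the infimum of $\mathrm{EDD}(T)$ over all $T$ with $\mathrm{ARL}(T)\ge\gamma$. These competitors may be designed for the given change.

We work in the limit
$$\varepsilon\to0,\qquad \varepsilon\log\gamma\to r\in(0,\infty),\qquad \varepsilon\nu_0\to\infty,\qquad \nu_0\le\gamma/2. \tag{1}$$
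Thus $r$ is the distance a drift can cover in $\log\gamma$ samples.

### 3.1 Finite information in a jump

A **triple** consists of a true path $\theta\in\mathcal A$, a drift $\eta$ that imitates it, and a piecewise continuous path $\zeta$ in $\Theta$ that describes how the data look. For $\tau\in[0,\infty]$, put
$$A_\tau=\int_{-\infty}^\tau D(\zeta(u),\eta(u))\,du,\qquad B_\tau=\int_{-\infty}^\tau D(\zeta(u),\theta(u))\,du .$$
Define
$$I(\tau)=\inf_{\theta,\eta}\int_{-\infty}^\tau D(\theta(u),\eta(u))\,du,\qquad H(r,\tau)=\inf\{B_\tau: A_\tau\le r\},$$
and write $H(r)=H(r,\infty)$. The quantity $I(\tau)/\varepsilon$ is the evidence guaranteed $\tau/\varepsilon$ samples after the jump. The function $H$ will govern the probability of a miss.

**Lemma 3.1.** *The number $r_2=I(\infty)$ is positive and finite. The function $I$ is continuous on $[0,\infty]$, starts at $0$, and increases strictly until it reaches $r_2$. Also $I(\tau)/\tau\to D(\theta_1,\theta_0)$ as $\tau\to0$. The function $H$ is continuous and nonincreasing on $(0,\infty)$, and it is positive exactly on $(0,r_2)$.*

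We can therefore define $r_1\in(0,r_2)$, and $\tau_r$ for $0<r<r_2$, as the unique solutions of
$$H(r_1)=r_1,\qquad I(\tau_r)=r .$$

## 4 Drift-tolerant CUSUM (DT-CUSUM)

### 4.1 Window estimates

Split the stream into consecutive windows of $w$ samples. Let $\hat\theta_j$ consist of the sample mean and sample covariance, with divisor $w$, of window $j$. We take
$$w=\lceil\varepsilon^{-1/2}\rceil,\qquad v=\sqrt w,\qquad \lambda=1-2/\sqrt w,\qquad b=\lambda^{-1}\log\gamma .$$

### 4.2 Proposed procedure

DT-CUSUM keeps one CUSUM for every candidate value $\eta\in\Theta$ of the current law. Each candidate inherits the smallest CUSUM among the values from which it could have drifted. Starting from $W_0\equiv0$,
$$W_j(\eta)=\Big(\inf_{\rho(\eta',\eta)\le w\varepsilon}W_{j-1}(\eta')\Big)^{+}+wD(\hat\theta_j,\eta)-v,\qquad S_j=\inf_\eta W_j(\eta). \tag{2}$$
Call a sequence $(\eta_l)$ **admissible** if $\rho(\eta_l,\eta_{l+1})\le w\varepsilon$ for all $l$. The CUSUM update is continuous and nondecreasing, so induction gives
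$$S_j=\inf_{(\eta_l)\text{ admissible}}\ \max_{i\le j}\ \sum_{l=i}^j\big(wD(\hat\theta_l,\eta_l)-v\big). \tag{3}$$
Thus $S_j$ is large only when no drift explains the data.

### 4.3 Implementation for multiple changes

**Algorithm 1 (DT-CUSUM).** The inputs are $\varepsilon$ and $\gamma$. At the end of each window $j$:

1. Compute $\hat\theta_j$ and update (2).
2. Toss an independent coin with success probability $w/(2\gamma)$.
3. If $S_j>b$ or the coin succeeds, raise an alarm at time $jw$ and reset $W_j\equiv0$.

Let $T^*$ be the first alarm. The coin limits the expected wait after a missed jump to $2\gamma$.

## 5 Theoretical results: EDD versus ARL

**Theorem 5.1.** *Fix the dimension $k$ and a change, and assume (1). Then $\mathrm{ARL}(T^*)\ge\gamma$ for all small $\varepsilon$. Both $\mathrm{EDD}^*$ and $\mathrm{EDD}(T^*)$ are equal to*
$$\begin{cases}(1+o(1))\,\dfrac{\tau_r}{r}\,\log\gamma, & r<r_1,\\[2mm] \gamma^{\,1-H(r)/r+o(1)}, & r_1\le r<r_2,\\[1mm] \gamma^{\,1+o(1)}, & r\ge r_2 .\end{cases}$$

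The exponent $1-H(r)/r$ increases continuously from $0$ at $r_1$ to $1$ at $r_2$. Since $T^*$ does not depend on the change, the same procedure is optimal for every jump and every prescribed shape of the nearby drift.

**Corollary 5.1 (symmetry).** *The plain jumps $\theta_0\to\theta_1$ and $\theta_1\to\theta_0$ have the same $r_1$, $r_2$ and $H(\cdot)$. Under (1), they lie in the same phase and have the same delay exponent.*

*Proof.* Reversing time exchanges the triples of the two problems and preserves $A_\infty$ and $B_\infty$. ∎

The next result describes the typical delay. Put
$$p(T,\tau)=\sup_{\theta\in\mathcal A}\sup_{\nu\ge\nu_0}\mathbb P_{\theta,\nu}(T-\nu+1>\tau/\varepsilon\mid T\ge\nu).$$

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, fix $\tau\in(0,\infty)$. If $I(\tau)>r$, then $p(T^*,\tau)\to0$. If $I(\tau)<r$, then $p(T,\tau)\to1$ uniformly over all $T$ with $\mathrm{ARL}(T)\ge\gamma$.*

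**Remark 5.1.** In the middle phase, DT-CUSUM detects the jump within about $\tau_r/\varepsilon$ samples with probability tending to one. Its EDD is polynomial because of rare misses, which no procedure can avoid. For $r>r_2$, detection within $O(\log\gamma)$ samples fails in the worst case with probability tending to one.

**Theorem 5.3 (multiple changes).** *Fix $k$ and $R,\delta>0$, and let $\varepsilon\to0$ with $\varepsilon\log\gamma\to r\in(0,\infty)$. Consider a stream of length $o(\gamma)$ that drifts at speed at most $\varepsilon$ except at $\gamma^{o(1)}$ deterministic jumps. Suppose that:*

- *each jump, viewed as a plain jump, has $\kappa\le R$ and $r_2>r+\delta$;*
- *the jumps are separated from each other and from the ends of the stream by at least $\Delta$ samples, where $\varepsilon\Delta\to\infty$.*

*Then, with probability tending to one, Algorithm 1 raises exactly one alarm per jump and no others. Each delay is at most $\tau_{r+\delta}/\varepsilon$, computed for that jump.*

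### 5.1 Comparison to CUSUM results

By Lemma 3.1, $\tau_r/r\to1/D(\theta_1,\theta_0)$ as $r\to0$. The classical CUSUM delay is therefore the endpoint of the first phase. This also shows where symmetry stops: the constant in the logarithmic phase can depend on the direction of the jump.

At the other extreme, fix a change and any $\varepsilon>0$, and let $\gamma\to\infty$ with $\nu_0\le\gamma/2$. Lemma D.1, with $y=1$, shows that $\mathrm{EDD}^*$ is then at least a constant multiple of $\gamma$. Any fixed amount of drift eventually destroys the logarithmic law.

### 5.2 Sketch of the proof

Along the true path, the increments in (3) have a small exponential moment. This controls false alarms.

If the detector stays silent after a jump, some drift is close to the window estimates, in the sense that $A_\tau\le r+o(1)$. By the definition of $H$, the estimates must then be far from the true path. The same exponential moment shows that this has probability at most about $e^{-H(r,\tau)/\varepsilon}$. A complete miss costs at most $2\gamma\approx e^{r/\varepsilon}$ further samples, so the phases are decided by comparing $H(r)$ with $r$.

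For the lower bound, we repeat an imitating drift periodically and replace one period by the jump. To keep its ARL, a detector must pass through many periods that resemble the jump by chance. Summing its delay over the possible periods turns this fact into a bound on its EDD.

## 6 Examples

The quantities in Theorem 5.1 can be evaluated in several cases. All jumps in this section are plain.

**Proposition 6.1.**

*(a) Small jumps. In any fixed dimension, let $\kappa\to0$ and $r=x\kappa^3/48$ with $x>0$ fixed. Then*
$$r_1\sim\frac{\kappa^3}{192},\qquad r_2\sim\frac{\kappa^3}{48},\qquad \frac{H(r)}r\to\big((x^{-1/2}-1)^+\big)^2 .$$
*For $x<1$ we have $\tau_r\sim t\kappa/4$, where $t\in(0,1)$ solves $6t-8t^{3/2}+3t^2=x$.*

*(b) Variance jumps. If $k=1$, $\mu_0=\mu_1$ and $h=|\log(\sigma_1/\sigma_0)|$, then*
$$r_2=\frac h{2\sqrt2}\,\log\frac{\sinh h}{h}.$$

*(c) Large jumps. Let $k=1$, $s^2=\sigma_0^2+\sigma_1^2+(\mu_1-\mu_0)^2$ and $h_i=\log(s/\sigma_i)$. As $h=\max(h_0,h_1)\to\infty$,*
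$$r_2=\frac{h_0^2+h_1^2}{2\sqrt2}+O(h\log h).$$

For small jumps, the typical delay is $6t/x$ times the classical CUSUM delay. This ratio is only about $1.42$ when the EDD turns polynomial at $x=1/4$. It approaches $6$ as prompt detection becomes impossible at $x=1$.

Parts (a) and (c) also give the size a mean shift must have, in standard deviations, to be detected promptly. For small $r$ it is about $(48r)^{1/3}$. For large $r$ it is $\exp\big((2^{1/4}+o(1))\sqrt r\big)$. The growth is so fast because a drift can hide a large shift by inflating the variance, moving the mean, and shrinking the variance again.

## 7 Conclusion

For Gaussian streams whose mean and covariance drift at the scale (1), the minimax EDD has three phases. DT-CUSUM attains all of them with one threshold, and the phase of a jump does not depend on its direction.

The results are asymptotic and require a known bound on the drift speed. In the last two phases we determine the exponent but not the prefactor. The state of (2) is a function on $\Theta$, and we have not studied its discretization or its finite-sample tuning.

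## Appendix

In Parts A–D, $R$ is a fixed upper bound on $m$, $\kappa$ and the values of $r$ considered. The positive constants $c,C$ depend only on $k$ and $R$, and may change from line to line.

### A: Gaussian estimates

For $\theta,\eta\in\Theta$, put $g=\rho(\theta,\eta)$ and $\psi(a)=\log\int f_\theta^af_\eta^{1-a}$. Then $\psi(0)=\psi(1)=0$ and $\psi'(1)=D(\theta,\eta)$.

**Lemma A.1.** *The following hold for all $\theta,\eta,\zeta\in\Theta$.*

*(a) For $a\in[0,1]$, $\ aD(\zeta,\theta)+(1-a)D(\zeta,\eta)\ge-\psi(a)$.*

*(b) If $g\le G$, then $\psi''\le C_Gg^2$ on $[0,1]$, and so $D(\theta,\eta)\le C_Gg^2$. If $q\ge1$ and $qg\to0$, then $\psi''=(1+o(1))g^2$ uniformly on $[0,q]$. In particular, $D(\theta,\eta)\sim g^2/2$ as $g\to0$.*

*(c) $D(\zeta,\theta)+D(\zeta,\eta)\ge c\min(g^2,1)$.*

*(d) If $g\le1$, then $D(\zeta,\eta)\le D(\zeta,\theta)+Cg\,(1+D(\zeta,\theta))$.*

*Proof.* By invariance, take $\theta$ to be standard normal. Let $\zeta_a$ have density $f_\theta^af_\eta^{1-a}e^{-\psi(a)}$.

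(a) The left side equals $D(\zeta,\zeta_a)-\psi(a)$.

(b) The value $\psi''(a)$ is the Fisher form at $\zeta_a$, applied to the difference of the natural parameters of $\theta$ and $\eta$. If $g\le G$, all these laws lie in a fixed compact set. If $qg\to0$, they tend to $\theta$ uniformly in $a\in[0,q]$.

(c) Let $\eta=(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $e_i$. Then
$$-\psi(1/2)=\tfrac14\mu^\top(\mathrm{Id}+\Sigma)^{-1}\mu+\tfrac12\sum_i\log\frac{1+e_i}{2\sqrt{e_i}} .$$
This is continuous, positive for $\eta\ne\theta$, and tends to infinity as $\eta$ leaves compact sets. By (b), it is asymptotic to $g^2/8$ near $\theta$. Now apply (a).

(d) For $g\le1$ we have $|\log(f_\theta/f_\eta)(x)|\le Cg(1+|x|^2)$. The formula for the Gaussian divergence and the inequality $y\ge2\log y$ give
$$\mathbb E_\zeta|x|^2\le4D(\zeta,\theta)+2k. \tag{4}$$
Finally, $D(\zeta,\eta)-D(\zeta,\theta)=\mathbb E_\zeta\log(f_\theta/f_\eta)$. ∎

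**Lemma A.2.** *Let $\hat\theta$ be computed from $w$ independent Gaussian samples whose laws are within $w\varepsilon$ of $\vartheta$. For all $\varepsilon$ below a constant depending only on $k$,*
$$\mathbb E\exp\{\lambda(wD(\hat\theta,\vartheta)-v)\}\le1/4 .$$

*Proof.* Take $\vartheta$ to be standard normal. For $n\ge k+1$ i.i.d. samples from $\vartheta$, the normal and Wishart densities show that $\hat\theta=(\hat\mu,\hat\Sigma)$ has density
$$Z_n^{-1}e^{-nD(\hat\theta,\vartheta)}(\det\hat\Sigma)^{-(k+2)/2},$$
where $Z_n$ is a finite normalizer. This is an exact case of the formula in [2]. Integrating over a ball of radius $w^{-1/2}$ gives $Z_w\ge cw^{-C}$. Hence
$$\mathbb E_\vartheta\, e^{(w-k-1)D(\hat\theta,\vartheta)}=Z_{k+1}/Z_w\le Cw^C .$$

Let $\Lambda$ be the likelihood ratio of the actual samples to i.i.d. samples from $\vartheta$, and put $q=\sqrt w$. Since $qw\varepsilon\to0$, Lemma A.1(b) gives $\psi(q)\le q^2(w\varepsilon)^2$ for each sample. Therefore
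$$(\mathbb E_\vartheta\Lambda^q)^{1/q}\le e^{qw^3\varepsilon^2}\le2 .$$
The conjugate exponent $q'=q/(q-1)$ satisfies $q'\lambda w=w-w/(q-1)\le w-k-1$. Hölder's inequality gives $\mathbb Ee^{\lambda wD(\hat\theta,\vartheta)}\le Cw^C$, which is at most $e^{\lambda v}/4$ for large $w$. ∎

### B: Proof of Lemma 3.1

For a triple, call $g(u)=\rho(\theta(u),\eta(u))$ the **gap**. It is $2$-Lipschitz on each side of $0$, and
$$|g(0)-g(0-)|\le\kappa\le g(0)+g(0-). \tag{5}$$
We regard a pair $(\theta,\eta)$ as a triple with $\zeta=\theta$.

#### Closing a triple

Given $u_0\ge0$ and $g_0=g(u_0)$, alter the triple on $(u_0,\infty)$ as follows.

- Freeze $\theta$ after time $\max(u_0,m)$, and set $\zeta=\theta$.
- Move $\eta$ along a shortest path to $\theta(u_0)$, arriving at time $u_0+g_0$.
- Afterwards, set $\eta(u)=\theta(u-g_0)$.

The result is a triple. Its gap is at most $g_0$ on the altered part, and all three paths are equal and constant after time $\max(u_0,m)+g_0$. The altered part contributes nothing to $B_\infty$. If $g_0\le1$, it contributes at most $Cg_0^2$ to $A_\infty$. For $u_0<0$, the mirror construction alters $(-\infty,u_0)$.

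We call this **closing** at $u_0$. Lemma A.1(c) gives the following rule.

**Lemma B.1.** *Suppose $D(\zeta,\eta)+D(\zeta,\theta)$ has average at most $y$ over an interval on one side of $0$, with $y$ sufficiently small. Then the triple can be closed at a point of that interval so that the altered part contributes at most $Cy$ to $A_\infty$ and nothing to $B_\infty$.*

#### Bounds on $I$ and $H$

**Lemma B.2.** *For $0<r<r'\le R$ and $\tau\in[0,\infty]$, we have $I(\tau)\le C$, $H(r,\tau)\le C$, and*
$$H(r,\tau)\le H(r',\tau)+C(r'-r)/r, \tag{6}$$
$$I(\tau)\le r+C\sqrt{H(r,\tau)}. \tag{7}$$

*Proof.* Take $\eta=\theta$ before $0$ and close at $0$. The gap is at most $\kappa$ and vanishes outside $[0,m+\kappa]$. This bounds $I$, and choosing $\zeta=\eta$ bounds $H$.

It therefore suffices to consider triples with $A_\tau+B_\tau\le C$. For these, Lemma A.1(c) gives $\int_{-\infty}^\tau\min(g^2,1)\le C$. Also,
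$$g(u-s)\ge g(u)-\kappa-2s\qquad(s\ge0). \tag{8}$$
Together these imply
$$\sup_{u\le\tau}g(u)\le C,\qquad \int_{-\infty}^\tau g^2\le C. \tag{9}$$

To prove (6), take a triple with $A_\tau\le r'$ and put $a=1-r/r'$. Replace $\zeta$ by the Gaussian whose first and second raw moments are those of the mixture $(1-a)\zeta+a\eta$. The divergence is convex in these moments of its first argument. So the new $A_\tau$ is at most $r$. The new $B_\tau$ exceeds the old one by at most $a\int_{-\infty}^\tau D(\eta,\theta)\le Ca$, by (9) and Lemma A.1(b).

To prove (7), let $s\in(0,1]$. Lemma A.1(a) and Taylor's formula for $\psi$ at $1$ give
$$(1-s)D(\zeta,\theta)+sD(\zeta,\eta)\ge sD(\theta,\eta)-Cs^2g^2 .$$
Integrating and using (9) yields $I(\tau)\le r+H(r,\tau)/s+Cs$. Optimize over $s$, using $H\le C$. ∎

#### Completing the proof

By (5), $g\ge\kappa/4$ on some interval of length $\kappa/8$. Hence $r_2>0$, and Lemma B.2 shows that it is finite.

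Taking $\eta=\theta$ before $0$ gives $I(0)=0$. A nearly optimal pair for $\tau$ has bounded gap up to time $\tau+1$, by (9). Thus $I$ is Lipschitz. Closing such a pair in $[0,\tau]$ gives $r_2\le I(\tau)+C/\tau$ for large $\tau$, which proves continuity at infinity.

Suppose $I(\tau)=I(\tau')$ with $\tau<\tau'<\infty$. A pair within $\delta$ of optimal for $\tau'$ has integral at most $\delta$ over $[\tau,\tau']$. Closing it there and letting $\delta\to0$ gives $I(\tau')=r_2$. So $I$ increases strictly below $r_2$.

As $\tau\to0$, following $\theta$ before $0$ and then freezing $\eta$ gives $I(\tau)\le\tau(D(\theta_1,\theta_0)+o(1))$. Conversely, any pair with integral $O(\tau)$ has $g(0-)\to0$, by Lemma A.1(c) and the Lipschitz bound. Then $(\theta,\eta)\to(\theta_1,\theta_0)$ uniformly on $[0,\tau]$, which gives the matching lower bound.

Finally, $H$ is nonincreasing by definition and continuous by (6). It is positive below $r_2$ by (7). It vanishes above $r_2$ by the choice $\zeta=\theta$, and at $r_2$ by continuity. ∎

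### C: Upper bounds

#### False alarms

Let $J=T^*/w$. Let $\vartheta_l$ be the law of the first sample in window $l$, and put $s_l=wD(\hat\theta_l,\vartheta_l)-v$. If windows $i,\ldots,j$ contain no jump, Lemma A.2 and Markov's inequality give
$$\mathbb P(s_i+\cdots+s_j>b)\le\gamma^{-1}4^{-(j-i+1)}. \tag{10}$$
We claim that, if the first $j$ windows contain no jump and $\gamma\ge2w$,
$$\mathbb P(J=j\mid J\ge j)\le w/\gamma. \tag{11}$$

Assume this for the earlier windows. Then $\mathbb P(J\ge i)\le2^{j-i}\,\mathbb P(J\ge j)$ for $i\le j$. The sequence $(\vartheta_l)$ is admissible, and $\{J\ge i\}$ is independent of $s_i,\ldots,s_j$. By (3) and (10),
$$\mathbb P(J\ge j,\ S_j>b)\le\sum_{i\le j}\mathbb P(J\ge i)\,\gamma^{-1}4^{-(j-i+1)}\le\frac{\mathbb P(J\ge j)}{2\gamma}.$$
Adding the coin proves (11). It follows that $\mathrm{ARL}(T^*)\ge\gamma$.

#### Missed jumps

**Lemma C.1.** *Let $\varepsilon\log\gamma\to r\in(0,R)$ and $\delta>0$. For every sufficiently large fixed $M$ and all small $\varepsilon$, the following holds uniformly over changes with $m,\kappa\le R$, paths $\theta\in\mathcal A$, times $\nu>M/\varepsilon$ and $\tau\in(0,\infty]$.*

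*Put $\tau'=\min(\tau,M)$. There is an event $F$, determined by the samples with $\varepsilon(t-\nu)\in[-M,\tau']$, such that*
$$\mathbb P(F)\le e^{-(H(r,\tau)-\delta)/\varepsilon}.$$
*Outside $F$, any run of DT-CUSUM started before these samples alarms at a time $T$ with $T-\nu+1\le\tau'/\varepsilon$.*

*Proof.* Give window $j$ the interval $U_j=[u_j,u_j+w\varepsilon)$, where $u_j=\varepsilon((j-1)w+1-\nu)$. Let $\mathcal J$ be the set of windows with $U_j\subset[-M,\tau']$. Let $\mathcal J'$ be the same set without the window containing sample $\nu$. Since $v/w\to0$, we have $\varepsilon v|\mathcal J|\to0$. Define
$$F=\Big\{\varepsilon\sum_{j\in\mathcal J'}wD(\hat\theta_j,\theta(u_j))\ge H(r,\tau)-\delta/2\Big\}.$$
Lemma A.2 and Markov's inequality give the stated bound on $\mathbb P(F)$, because $\lambda\to1$ and $H\le C$.

Suppose that $F$ fails and that the run has not alarmed by the last window of $\mathcal J$. By (3), some admissible sequence satisfies
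$$\varepsilon\sum_{j\in\mathcal J}wD(\hat\theta_j,\eta_j)\le\varepsilon(b+1+v|\mathcal J|)=r+o(1).$$
Interpolate it to a drift with $\eta(u_j)=\eta_j$. Set $\zeta=\hat\theta_j$ on $U_j$ for $j\in\mathcal J'$, and $\zeta=\theta$ elsewhere. By Lemma A.1(d),
$$\int D(\zeta,\eta)\le r+o(1),\qquad \int D(\zeta,\theta)\le H(r,\tau)-\delta/2+o(1), \tag{12}$$
where the integrals are over the union of these $U_j$.

For large $M$, Lemma A.1(c) forces $g\le1$ somewhere in that union. Hence $g\le1+\kappa+4M$ on $[-M,\tau']$. The rest of this interval has length at most $3w\varepsilon$, so (12) also holds over all of $[-M,\tau']$.

By Lemma B.1, close the triple at a point of $[-M,0)$. If $\tau>M$, also close it at a point of $[0,M]$. The resulting triple shows that
$$H\big(r+C/M+o(1),\,\tau\big)\le H(r,\tau)-\delta/2+o(1).$$
For large $M$ and small $\varepsilon$, this contradicts (6). ∎

#### Upper bounds in Theorems 5.1 and 5.2

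Let $i$ be the first window of $\mathcal J$. The event $F$ is independent of $\{J\ge i\}$. By (11), $\mathbb P(T^*\ge\nu)\ge\frac12\mathbb P(J\ge i)$ for small $\varepsilon$. Therefore
$$p(T^*,\min(\tau,M))\le2e^{-(H(r,\tau)-\delta)/\varepsilon}. \tag{13}$$
If $I(\tau)>r$, then $H(r,\tau)>0$ by (7). Taking $\delta$ small and $M\ge\tau$ proves the first claim of Theorem 5.2.

The coin bounds the expected remaining time by $2\gamma$ at every moment. So for $\tau\le M$,
$$\mathrm{EDD}(T^*)\le\frac\tau\varepsilon+\frac M\varepsilon\,p(T^*,\tau)+2\gamma\,p(T^*,M). \tag{14}$$
By (13) with $\tau=\infty$, the last term is at most $\exp\{(r-H(r)+\delta+o(1))/\varepsilon\}$.

If $r<r_1$, then $H(r)>r$, and this term tends to zero for small $\delta$. For any fixed $\tau>\tau_r$, the middle term is $o(1/\varepsilon)$. Hence $\limsup\varepsilon\,\mathrm{EDD}(T^*)\le\tau_r$.

If $r\ge r_1$, then $r-H(r)\ge0$, and (14) gives $\limsup\varepsilon\log\mathrm{EDD}(T^*)\le r-H(r)$. ∎

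#### Proof of Theorem 5.3

Enlarge $R$ so that $R>r+\delta$. For each jump, take $\tau=\tau_{r+\delta}$. Then (7) gives $H(r,\tau)\ge c\delta^2$. Lemma C.1, applied with a smaller tolerance, gives an event $F$ for each jump with probability at most $e^{-c\delta^2/(2\varepsilon)}$. There are $e^{o(1/\varepsilon)}$ jumps, so the union of these events has probability $o(1)$.

The stream has length $o(\gamma)$. By (10), with probability tending to one, no coin succeeds and no jump-free run of windows has $s_i+\cdots+s_j>b$.

Outside all these exceptional events, a restarted detector cannot alarm before the window containing the next jump. By Lemma C.1, it then alarms with delay at most $\min(\tau,M)/\varepsilon$. Since $\varepsilon\Delta\to\infty$, it restarts more than $M/\varepsilon$ samples before the following jump. Induction over the jumps completes the proof. ∎

### D: Lower bounds

#### A periodic drift

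Take a pair $(\theta,\eta)$ that has been closed on both sides. Choose $M>m$ so that both paths are equal and constant on each side outside $(-M,M)$, and put $n=\lceil M/\varepsilon\rceil$.

Let $\bar\eta$ follow $\eta$ on $[-n\varepsilon,n\varepsilon]$, retrace its steps on $[n\varepsilon,3n\varepsilon]$, and have period $4n\varepsilon$. Let $\bar\theta$ equal $\theta$ on $[-n\varepsilon,n\varepsilon]$ and $\bar\eta$ elsewhere. Then $\bar\eta$ is a drift and $\bar\theta\in\mathcal A$.

Period $j\ge1$ consists of the samples in $(\nu_0+4n(j-1),\ \nu_0+4nj]$. Put $\nu_j=\nu_0+4n(j-1)+n$. Let $Q$ be the no-change law with parameters $\bar\eta(\varepsilon(t-\nu_1))$. Let $P_j$ be the law with path $\bar\theta$ and change time $\nu_j$. The two laws differ only in period $j$, and the ratios $L_j=dP_j/dQ$ are i.i.d. under $Q$.

Let $\mathrm{ARL}(T)\ge\gamma$. Truncating $T$ at a fixed time increases neither $\mathrm{EDD}(T)$ nor $p(T,\tau)$. We may thus assume that $T$ is bounded and $\mathbb E_QT\ge3\gamma/4$. Define
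$$N=\lceil(T-\nu_0)^+/(4n)\rceil,\qquad \bar N=\mathbb E_QN\ge\gamma/(16n).$$
The event $\{N\ge j\}$ contains $\{T\ge\nu_j\}$. It is determined before period $j$, so it has the same probability under $P_j$ and $Q$.

**Lemma D.1.** *Let $y>0$ and $\pi=Q(L_1\ge y)$. If $\pi\gamma\ge32n$, then*
$$\mathrm{EDD}(T)\ge\frac{y\pi\gamma}{128\,n}.$$

*Proof.* Since $(T-\nu_j+1)^+\ge(N-j)^+$,
$$\mathrm{EDD}(T)\,Q(N\ge j)\ge\mathbb E_{P_j}(T-\nu_j+1)^+\ge\mathbb E_Q[L_j(N-j)^+].$$
Put $l=\lfloor\pi\bar N/2\rfloor\ge1$. Let $\sigma$ be the index of the $l$-th period with $L_j\ge y$, so that $\mathbb E_Q\sigma=l/\pi\le\bar N/2$. Almost surely,
$$\sum_jL_j(N-j)^+\ge yl(N-\sigma).$$
Summing the first display over $j$ gives $\mathrm{EDD}(T)\,\bar N\ge yl\bar N/2$. Finally, $l\ge\pi\bar N/4$. ∎

#### The exponent in Theorem 5.1

Fix $\delta>0$. By continuity of $H$, some triple has $A=A_\infty<r$ and $B=B_\infty\le H(r)+\delta$. Applying Lemma B.1 on long intervals, we may close it on both sides and keep these inequalities. Choose $0<\delta'<\min(\delta,r-A)$.

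Let $Z$ be obtained from $P_1$ by using $\zeta$ in place of $\theta$. Under $Z$,
$$\varepsilon\log\frac{dZ}{dQ}\to A,\qquad \varepsilon\log\frac{dZ}{dP_1}\to B$$
in probability. Indeed, the means are Riemann sums, and the variances are $O(\varepsilon)$ because all parameters lie in a compact set.

Consider the event that both quantities are within $\delta'$ of their limits. On it, $L_1\ge y:=e^{(A-B-2\delta')/\varepsilon}$. Its $Q$-probability is eventually at least $\frac12e^{-(A+\delta')/\varepsilon}$. Since $A+\delta'<r$ and $n=O(1/\varepsilon)$, Lemma D.1 applies and gives
$$\liminf\varepsilon\log\mathrm{EDD}^*\ge r-B-3\delta'\ge r-H(r)-4\delta .$$
Letting $\delta\to0$ proves the lower bounds in the last two phases.

#### Theorem 5.2 and the logarithmic phase

Suppose $I(\tau)<r$. Choose a pair with $A=\int_{-\infty}^\tau D(\theta,\eta)<r$. Close it on the right at $\tau$, and on the left at a cost small enough to keep $A<r$. Use the periodic construction with $M\ge\tau$.

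Since $\sum_{j\ge1}Q(N=j)\le1$ and $\sum_{j\ge1}Q(N\ge j)=\bar N$, some $j$ satisfies
$$Q(N\ge j)>0,\qquad Q(N=j\mid N\ge j)\le1/\bar N .$$
Put $d=\lfloor\tau/\varepsilon\rfloor$. Let $\Lambda$ be the likelihood ratio of $P_j$ to $Q$ for the samples before $\nu_j+d$. It is independent of $\{N\ge j\}$, and its law under $P_j$ does not depend on $j$. As above, $\varepsilon\log\Lambda\to A$ in $P_j$-probability. For $0<\delta<r-A$, a change of measure gives
$$P_j(T<\nu_j+d\mid N\ge j)\le\frac{e^{(A+\delta)/\varepsilon}}{\bar N}+P_j(\varepsilon\log\Lambda>A+\delta)\longrightarrow0 .$$
Because $\{T\ge\nu_j+d\}\subset\{T\ge\nu_j\}\subset\{N\ge j\}$, we obtain $p(T,\tau)\to1$ uniformly in $T$. This completes the proof of Theorem 5.2.

Finally, $\mathrm{EDD}(T)\ge(\tau/\varepsilon)\,p(T,\tau)$. Letting $\tau\uparrow\tau_r$ gives $\liminf\varepsilon\,\mathrm{EDD}^*\ge\tau_r$ for $r<r_2$. This completes the proof of Theorem 5.1. ∎

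### E: Proof of Proposition 6.1

#### Small jumps

By (5) and the Lipschitz bound, the least value of $\frac12\int_{-\infty}^\tau g^2$ is
$$I_0(\tau)=\min_{0\le y\le\kappa}\frac{y^3+(\kappa-y)^3-\big((\kappa-y-2\tau)^+\big)^3}{12}.$$
It is attained by placing $\eta(0)$ on a shortest path from $\theta_0$ to $\theta_1$, at distance $y$ from $\theta_0$. On each side of $0$, the paths $\theta$ and $\eta$ then move toward each other at full speed.

The expression is convex in $y$. For $\tau=t\kappa/4$ with $t\le1$, its derivative vanishes at $y=\kappa(\sqrt t-t/2)$. This gives
$$I_0(\tau)=\frac{\kappa^3}{48}\big(6t-8t^{3/2}+3t^2\big).$$
For $t\ge1$, we have $I_0(\tau)=\kappa^3/48$.

Only triples with $A_\tau+B_\tau=O(\kappa^3)$ matter. For them, Lemma A.1(c) and (8) show that $\sup_{u\le\tau}g(u)\to0$. Lemma A.1(b) then gives $I(\tau)\sim I_0(\tau)$ uniformly in $\tau>0$. This proves the claims for $r_2$ and $\tau_r$.

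Lemma A.1(a) and (b) also give, uniformly in $a\in(0,1)$,
$$aB_\infty+(1-a)A_\infty\ge(1-o(1))\,a(1-a)\,\kappa^3/48 .$$
Optimizing over $a$ yields $(\sqrt{A_\infty}+\sqrt{B_\infty})^2\ge(1-o(1))\kappa^3/48$.

Conversely, take the optimal pair for $I_0(\infty)$ and place $\zeta$ a fraction $a$ of the way from $\eta$ to $\theta$. Then $A_\infty\sim a^2\kappa^3/48$ and $B_\infty\sim(1-a)^2\kappa^3/48$. Hence
$$48H(r)/\kappa^3\to\big((1-\sqrt x)^+\big)^2 .$$
This limit equals $x$ at $x=1/4$. Monotonicity of $H$ gives the claim for $r_1$.

#### Variance jumps

By symmetry, assume $\sigma_1>\sigma_0$. Let $z(u)$ be the logarithm of the ratio of the variance of $\theta(u)$ to that of $\eta(u)$. Then
$$D(\theta,\eta)\ge\varphi(z):=(e^z-1-z)/2,$$
with equality when the means agree. The function $z$ jumps by $2h$ at $0$ and has speed at most $2\sqrt2$ elsewhere. It is therefore optimal to keep the means equal and drive $z$ to zero at full speed on both sides. This gives
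$$r_2=\frac1{2\sqrt2}\min_{0\le z\le2h}\int_{z-2h}^z\varphi .$$
The minimum occurs where $\varphi(z)=\varphi(z-2h)$, that is, at $z=h-\log(\sinh h/h)$. The integral there equals $h(h-z)$, which proves (b).

#### Large jumps

Let $\theta(u)$ have mean $\mu$ and standard deviation $\sigma$, and let $\eta(u)$ have mean $\mu'$ and standard deviation $\sigma'$. Put
$$y=\log(\sigma'/\sigma),\qquad V=\frac{\sigma^2+(\mu-\mu')^2}{\sigma'^2}.$$
Then $D(\theta,\eta)=y+(V-1)/2$, and $y$ has speed at most $\sqrt2$ on each side of $0$.

For the upper bound, give $\eta(0)$ mean $\mu_0$ and standard deviation $s$. On the side belonging to $\theta_i$, first hold $\theta$ fixed and move $\mu'$ to $\mu_i$. This takes time at most $1$ and costs at most $h_i$. Then drive $y$ from $h_i$ to $0$ at full speed. Here $D\le y$, so the cost is at most $h_i^2/(2\sqrt2)$.

For the lower bound, consider a pair of cost $O(h^2)$. Differentiation shows that $\log(1+V)$ is Lipschitz on each side of $0$, with an absolute constant. By (4), $V\le4D+2$. Hence $V(0-)$ and $V(0)$ are $O(h^2)$.

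Their sum is at least $s^2/(2\sigma'(0)^2)$, so $\sigma'(0)$ is at least a constant multiple of $s/h$. On the side belonging to $\theta_i$, the function $y$ thus starts at no less than $h_i-O(\log h)$. Since $D\ge(y-1/2)^+$, that side costs at least
$$\frac{\big((h_i-O(\log h))^+\big)^2}{2\sqrt2}.$$
Adding the two sides proves (c). ∎
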